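# Open-Loop Exploration in Action Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to explore in action space is to perturb an entire action sequence, replay it open loop, and multiply the resulting gradient estimate by the Jacobian of the policy. The mean of this update is not the policy gradient. We determine when it nevertheless finds the optimal policy, for stable single-input linear-quadratic problems with a stationary optimum. There is a sharp threshold in the condition number $\kappa$ of the cost as a function of the actions. For state dimension $d$ and horizon $H$, it is

$$\log\kappa^*(d,H)=(1+o(1))\,\frac{2\pi}{d}\sum_{j\in\mathbb Z}\operatorname{sech}\frac{2j\log H}{d},\qquad \min\{d,H\}\to\infty .$$

Below the threshold, the method converges from every initialization. Above it, there are regulators on which convergence has probability zero, with or without whitening. For feedback loops of order $n$, the threshold valid at all horizons is exactly $\tan^4(\pi/4+\pi/4n)$. Both results come from a sharp gain–phase inequality for rational functions.

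## I. Introduction

Vemula, Sun and Bagnell [1] argue that exploration in action space is preferable when the number of policy parameters exceeds the number of action coordinates in an episode. For multi-step control, their argument compares the norms of two gradient estimators. The action-space estimator, given in their Appendix B, estimates the gradient of the total cost with respect to an *open-loop* action sequence and then applies the chain rule through the policy.

That chain rule omits a term. Changing an early action changes later states, and the policy responds to those states. An open-loop replay does not see this response, so the estimator is biased however small the perturbation is. The REINFORCE experiments of [1] and the estimator of the companion paper [2] keep the loop closed and are not affected.

The same update has since been adopted deliberately in differentiable simulation. Schnell and Thuerey [3] obtain it by stopping gradients at the input of the policy. They observe that it preserves zero-loss minima and can remove other critical points, but has a rotational component that can prevent Adam from converging. You, Liu and Abraham [4] call it the decoupled policy gradient, and report from experiments that it

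> "generally provides a valid ascent direction for policy improvement."

The lean adjoint of Domingo-Enrich et al. [5] drops the corresponding terms in continuous time, and its fixed point over unrestricted controls is optimal. None of these results says when a stationary policy trained this way reaches the optimum. We ask how well conditioned the control problem must be for this to happen, and how the answer depends on $d$ and $H$.

## II. The Structure of the Update

As in [1], we take deterministic dynamics, a fixed initial state $x_1\in\mathbb R^d$, scalar actions and a policy $a_t=w^Tx_t$. We study the linear-quadratic case

$$x_{t+1}=Ax_t+ba_t,\qquad J(\mathbf a)=\sum_{t=1}^Hc(x_t,a_t)+V(x_{H+1}).$$

Here $c$ and $V$ are positive semidefinite quadratic forms. To ensure that a stationary policy $w^*$ is optimal, we assume the Bellman identity

$$c(x,a)+V(Ax+ba)-V(x)=\lambda\,(a-w^{*T}x)^2,\qquad\lambda>0. \tag{1}$$

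It holds for the *regression cost* $c=(a-w^{*T}x)^2$ with no terminal cost. It also holds for the *LQR cost* $c=x^TQx+ra^2$ with $V$ given by the algebraic Riccati equation.

Summing (1) gives $J(\mathbf a)=J^*+\lambda\|e\|^2$, where $J^*=V(x_1)$ and $e_t=a_t-w^{*T}x_t$. The vector $e$ is an affine function of $\mathbf a$. Its linear part is the lower triangular Toeplitz matrix $F=f(Z)$, where $Z$ is the $H\times H$ lower shift and

$$f(z)=1-z\,w^{*T}(I-zA)^{-1}b=\frac{\det\big(I-z(A+bw^{*T})\big)}{\det(I-zA)}$$

is the *return difference* of the optimal loop [6].

Let $\mathbf a(w)$ and $X(w)=[x_1,\dots,x_H]$ be the actions and states generated by $w$. The estimator of [1] is

$$g=\frac H\delta\,J(\mathbf a(w)+\delta u)\,X(w)u,\qquad u\text{ uniform on the unit sphere of }\mathbb R^H. \tag{2}$$

Since $J$ is quadratic, $\mathbb E g=X\nabla_{\mathbf a}J$ for every $\delta>0$. We have $\nabla_{\mathbf a}J=2\lambda F^Te$, and $e=X^T(w-w^*)$ along the trajectory of $w$. Therefore

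$$G(w):=\mathbb Eg=2\lambda\,X(w)F^TX(w)^T(w-w^*). \tag{3}$$

The update thus vanishes at $w^*$. Its direction is governed by $F$, which is a triangular factor of the Hessian $2\lambda F^TF$ and need not have a positive definite symmetric part.

This mechanism is familiar from recursive identification. Methods that ignore a recursion in their gradient converge there under a positive-real condition [7] and can fail without it [8]. Theorem 1 carries that idea over to (2). Our main task is to find exactly how much ill-conditioning destroys positivity.

Call an instance *stable* if $A$ and $A+bw^{*T}$ have spectral radius below one. For a stable instance, define

$$\kappa=\frac{\max_{|z|=1}|f(z)|^2}{\min_{|z|=1}|f(z)|^2}.$$

The condition number of $\nabla^2_{\mathbf a}J$ is at most $\kappa$, and tends to $\kappa$ as $H\to\infty$. For the LQR cost, $\kappa$ can be computed without knowing $w^*$. Substituting $x=z(I-zA)^{-1}b$ and $a=1$ in the Hermitian extension of (1) gives the return-difference identity

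$$\lambda|f(z)|^2=r+\|Q^{1/2}(I-zA)^{-1}b\|^2,\qquad|z|=1. \tag{4}$$

## III. Results

We run projected stochastic descent with the estimator (2). Formal statements and proofs are in the Appendix.

### A. A Scalar Plant

The bias can help or hurt. Take $x_{t+1}=3x_t+a_t$, $x_1=1$, $H=2$ and the regression cost. With $m=3+w$,

$$J(\mathbf a(w))=(w-w^*)^2(1+m^2),\qquad G(w)=2(w-w^*)(1+m^2-w^*m).$$

If $w^*=0$, the true derivative is $2w(w+2)(2w+5)$. The exact gradient flow can be trapped at $w=-5/2$, whereas $-G$ points toward the optimum everywhere.

If $w^*=-4$, the true derivative is $2(m+1)(2m^2+m+1)$, and the exact gradient flow converges globally. Now $G=2(m+1)(m^2+4m+1)$. The optimum repels the open-loop flow, which settles at one of the suboptimal points $m=-2\pm\sqrt3$.

### B. LQR at Every Horizon

Suppose $f$ has degree at most $n$, where $n\ge2$. This is always so if $d\le n$. Theorem 3 shows that the method converges globally at every horizon if $\kappa$ is at most

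$$\kappa_n=\tan^4\Big(\frac\pi4+\frac\pi{4n}\Big),$$

and that no larger constant works. For example, $\kappa_2=17+12\sqrt2$ and $\kappa_3=9$, while $\kappa_{100}\approx1.065$.

Below the threshold, $O(1/\epsilon^2)$ rollouts give expected excess cost $\epsilon$, although the cost need not be convex in $w$. The constant in this bound has no explicit dependence on $d$.

### C. LQR at a Given Horizon

A finite horizon gives some additional protection. Theorem 4 proves the formula in the abstract, whatever the relative growth of $d$ and $H$. Its two limiting cases are

$$\log\kappa^*\sim\frac{2\pi}{d}\quad(d\ll\log H),\qquad\qquad\log\kappa^*\sim\frac{\pi^2}{\log H}\quad(d\gg\log H).$$

Estimator norms lead to a comparison of $d$ with $H$ [1]. Convergence leads to a comparison of $d$ with $\log H$. In the regime $d>H$, where [1] recommends action-space exploration, the largest safe condition number is $1+(\pi^2+o(1))/\log H$.

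The failing instances are otherwise benign. The plant is stable and controllable, and the trajectory optimization problem has condition number $1+o(1)$. The policy objective has a unique global minimum, with Hessian $2I$. Whitening the features, as the natural gradient does in [1], does not prevent the failure.

Both thresholds follow from Theorem 2, which bounds the phase of a rational function in terms of the variation of its modulus. The closest earlier work we know is that of Anderson and Green [9], who prove gain–phase bounds that depend on the degree. A logarithmic loss in the matrix size is also known for Cholesky factors [10]. We know of no earlier source for the sharp constants or for the transition between the two regimes.

## IV. Conclusion

Open-loop exploration in action space is not a stochastic gradient method, and the norm of its estimator does not decide whether it works. On linear-quadratic problems it converges globally below an explicit conditioning threshold, and it can fail almost surely just above that threshold. The threshold is a worst-case one: an ill-conditioned instance is still safe if its return difference has nonnegative real part. We have not treated vector actions, nonlinear dynamics, or problems whose optimal policy is non-stationary.

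## Appendix

### A. Detailed Algorithm and Analysis for a Given Loop

**Algorithm 1: Open-Loop Search in Action Space**

*Input:* a compact convex set $\mathbb W$, a point $w_1\in\mathbb W$, a radius $\delta>0$ and step sizes $\eta_k$. For $k=1,2,\dots$:

1. Run the policy $w_k$ and record $\mathbf a(w_k)$ and $X(w_k)$.
2. Draw a fresh $u_k$, run $\mathbf a(w_k)+\delta u_k$ open loop, and form $g_k$ by (2).
3. Let $w_{k+1}$ be the Euclidean projection of $w_k-\eta_kg_k$ onto $\mathbb W$.

The *whitened* version replaces $g_k$ by $(X(w_k)X(w_k)^T)^+g_k$.

We assume that $w^*$ lies in the interior of $\mathbb W$. Step sizes are *standard* if $\eta_k=\eta k^{-\gamma}$ with $\eta>0$ and $\gamma\in(1/2,1]$. Put $\Delta_k=J(\mathbf a(w_k))-J^*$. The algorithm *succeeds* on an instance if $\Pr(\Delta_k\to0)=1$ for all inputs with standard step sizes. It *fails* if $\Pr(\Delta_k\to0)=0$ for all such inputs.

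Let $D$ be the diameter of $\mathbb W$, and let $\bar J$ be the maximum of $J(\mathbf a(w)+\delta u)$ over $w\in\mathbb W$ and unit vectors $u$. Then

$$\mathbb E\|g_k\|^2\le\sigma^2:=\frac{H\bar J^2}{\delta^2}\max_{w\in\mathbb W}\|X(w)\|_F^2 .$$

Let $\mathcal R_n$ be the set of functions $f=p/q$, where $p$ and $q$ are real polynomials of degree at most $n$, with $p(0)=q(0)=1$ and no zeros in the closed unit disk. The return difference of a stable instance lies in $\mathcal R_d$. We will use the standard fact that every block of the Toeplitz matrix of a bounded analytic function has norm at most the supremum of that function on the disk.

**Theorem 1.**

*(a) Suppose $e^TFe\ge\alpha\|e\|^2$ for all $e$, with $\alpha>0$. Then Algorithm 1 succeeds. With the constant step size $D/(\sigma\sqrt T)$,*

$$\frac1T\sum_{k=1}^T\mathbb E\Delta_k\le\frac{D\sigma}{2\alpha\sqrt T}.$$

*(b) Let $f\in\mathcal R_n$, $B=\max_{|z|\le1}|f(z)|$ and $d=n+3\le H$. Suppose a non-real $\mu$ in the open unit disk satisfies*

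$$2B|\mu|^{H/d}<-\operatorname{Re}f(\mu). \tag{5}$$

*Then there is a stable, controllable instance of dimension $d$ and horizon $H$, with return difference $f$, on which Algorithm 1 and its whitened version both fail. Its cost can be taken to be either the regression cost or an LQR cost with $Q\succ0$ and $r>0$. The function $w\mapsto J(\mathbf a(w))$ has the unique minimizer $w^*$, where its Hessian is $2I$.*

*Proof.* (a) By (3), $\langle G(w_k),w_k-w^*\rangle=2\lambda e^TFe\ge2\alpha\Delta_k$. Projection is nonexpansive, so expanding $\|w_{k+1}-w^*\|^2$ and summing gives

$$4\alpha\sum_{k\le T}\eta_k\mathbb E\Delta_k\le D^2+\sigma^2\sum_{k\le T}\eta_k^2 .$$

This proves the rate.

For standard step sizes, it shows that $\sum\eta_k\Delta_k<\infty$ almost surely, and hence $\liminf\Delta_k=0$. By compactness, $|\Delta_{k+1}-\Delta_k|\le L\eta_k$ for a constant $L$. Each sufficiently late passage from below $\epsilon$ to above $2\epsilon$ therefore adds at least $\epsilon^2/(2L)$ to $\sum\eta_k\Delta_k$. There are finitely many such passages, so $\Delta_k\to0$.

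(b) *The plant.* Multiply $p$ and $q$ by $(1-\mu z)(1-\bar\mu z)$. Write the products as

$$\tilde p=1+\sum_{j=1}^dp_jz^j,\qquad\tilde q=1+\sum_{j=1}^dq_jz^j .$$

Both have degree at most $d-1$. Let $A$ have first row $-(q_1,\dots,q_d)$, ones on the subdiagonal, and zeros elsewhere. Let $b=x_1=(1,0,\dots,0)^T$ and $w_j^*=q_j-p_j$. Then

$$(I-zA)^{-1}b=(1,z,\dots,z^{d-1})^T/\tilde q(z), \tag{6}$$

so the return difference is $\tilde p/\tilde q=f$.

Put $A_*=A+bw^{*T}$. We have $\det(I-zA)=\tilde q$ and $\det(I-zA_*)=\tilde p$. Thus both matrices are stable, and $\mu$ is an eigenvalue of $A_*$. Both are companion matrices, so $b$ is cyclic for each. In particular, $(A,b)$ is controllable and $X_*=X(w^*)$ has rank $d$.

*The cost.* The regression cost satisfies (1) with $\lambda=1$. For an LQR cost, choose $r,\epsilon>0$ so small that $|\tilde p|^2-r|\tilde q|^2-\epsilon d>0$ on the unit circle. By the Fejér–Riesz theorem, this function equals $|\sum_{j=1}^d\psi_jz^{j-1}|^2$ for some $\psi\in\mathbb R^d$.

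Set $Q=\psi\psi^T+\epsilon I$. By (6), the right side of (4) is $|f|^2$. The stabilizing Riccati solution therefore has a return difference $\hat f$ with $\lambda|\hat f|^2=|f|^2$ on the circle. The quotient $f/\hat f$ has no zeros or poles in the closed disk, has constant modulus on the circle, and equals $1$ at the origin. Hence $\hat f=f$ and $\lambda=1$. By (6), the optimal gain is $w^*$.

Now change state coordinates by $(X_*X_*^T)^{-1/2}$. This preserves $f$, (1), stability, controllability and $Q\succ0$, and it makes $X_*X_*^T=I$. Since $J(\mathbf a(w))-J^*=\|X(w)^T(w-w^*)\|^2$, the Hessian at $w^*$ is $2I$.

If $\Delta_k\to0$, then $\mathbf a(w_k)\to\mathbf a(w^*)$, because $F$ is invertible. Hence $X(w_k)\to X_*$. Together with $X(w_k)^T(w_k-w^*)\to0$, this forces $w_k\to w^*$. The minimizer is therefore unique, and it suffices to prove $\Pr(w_k\to w^*)=0$.

*An unstable eigenvalue.* By (3), the plain and whitened mean updates both have Jacobian $2C$ at $w^*$, where $C=X_*F^TX_*^T$ and $\|C\|\le B$.

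Let $v=(1,\mu,\dots,\mu^{H-1})^T$. A left eigenvector of $A_*$ for $\mu$ does not annihilate the cyclic vector $b$. It follows that $v=X_*^Ty$ for some $y\in\mathbb C^d$, and $\|y\|=\|v\|$. Writing $f=\sum f_jz^j$, we have

$$(f(\mu)v-F^Tv)_t=\sum_{s>H}f_{s-t}\,\mu^{s-1}.$$

This is a block of the Toeplitz matrix of $f$ applied to the tail of a geometric sequence. Condition (5) implies $|\mu|^H<1/2$, so

$$\|(C-f(\mu)I)y\|\le\frac{B|\mu|^H}{\sqrt{1-|\mu|^{2H}}}\,\|y\|\le2B|\mu|^H\|y\| .$$

All singular values of $C-f(\mu)I$ are at most $2B$. Hence $|\det(C-f(\mu)I)|\le(2B)^d|\mu|^H$, and some eigenvalue of $C$ lies within $2B|\mu|^{H/d}$ of $f(\mu)$. By (5), its real part is negative.

*Nonconvergence.* We use Pemantle's theorem [11, Theorem 1]. Consider a recursion $w_{k+1}=w_k+\eta_k(\Phi(w_k)+\xi_k)$ with standard step sizes, smooth $\Phi$ and martingale differences $\xi_k$. The theorem gives $\Pr(w_k\to w^*)=0$ under two conditions:

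- $\Phi(w^*)=0$, and the Jacobian of $\Phi$ at $w^*$ has an eigenvalue with positive real part.
- Whenever $k$ is large and $w_k$ is near $w^*$, the noise $\xi_k$ is uniformly bounded and $\mathbb E[(\theta^T\xi_k)^+\mid\text{past}]$ is bounded away from zero over unit vectors $\theta$.

The statement is local, and our projection is inactive near $w^*$ for large $k$. We have checked the first condition, and the noise is bounded near $w^*$.

At $w^*$ we have $J(\mathbf a(w^*)+\delta u)\ge\delta^2\|Fu\|^2>0$, and $\theta^TX_*u\ne0$ almost surely. So $\theta^T\xi_k$ is centered and almost surely nonzero, and its positive part has positive mean. That mean is continuous in $(w,\theta)$ for both versions of the algorithm. Compactness gives the second condition. ∎

### B. Analysis of Gain and Phase

Define

$$S(h)=\sum_{j\in\mathbb Z}\operatorname{sech}(jh),\qquad R(n,\Lambda)=\frac n{S(2\Lambda/n)} .$$

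Poisson summation gives

$$\sum_j\operatorname{sech}(x+jh)=\frac\pi h\sum_j\operatorname{sech}\Big(\frac{\pi^2j}h\Big)e^{2\pi ijx/h}. \tag{7}$$

The left side is therefore largest at $x=0$. Taking $x=0$ also gives

$$R(n,\Lambda)=\frac{2\Lambda/\pi}{S\big(\pi^2n/(2\Lambda)\big)} .$$

Thus $R$ is increasing in each argument and homogeneous of degree one. Since $1\le S(h)\le1+\pi/h$,

$$\max\Big\{\frac1n,\frac\pi{2\Lambda}\Big\}\le\frac1{R(n,\Lambda)}\le\frac1n+\frac\pi{2\Lambda}. \tag{8}$$

For $f\in\mathcal R_n$, define $\kappa$ as in Section II. Let $\log f$ be the branch on the disk that vanishes at $0$, and put $\arg f=\operatorname{Im}\log f$.

**Theorem 2.** *Let $0<\rho<1$ and $\Lambda=\log\frac{1+\rho}{1-\rho}$. For every $f\in\mathcal R_n$ and $|z|=\rho$,*

$$|\arg f(z)|\le n\arcsin\tanh\big(\tfrac14\log\kappa\big), \tag{9}$$

$$|\arg f(z)|\le\tfrac14R(n,\Lambda)\log\kappa. \tag{10}$$

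*Conversely, for every $\beta\in(0,\pi/2)$ there is $f\in\mathcal R_n$ with $|f(i\rho)|=1$ and*

$$\log\kappa\le4S(2\Lambda/n)\operatorname{artanh}(\sin\beta),\qquad n\beta\Big(1-\frac1\Lambda\Big)\le\arg f(i\rho)\le n\beta. \tag{11}$$

*Proof.* We continue the phase analytically to complex values of the condition number. The degree confines the real part of this continuation, and the radius $\rho$ confines its imaginary part. The Schwarz lemma then gives both bounds.

*The continuation.* If $\kappa=1$ then $f\equiv1$, so assume $\kappa>1$. Let $m$ be the minimum of $|f|^2$ on the unit circle. For $\operatorname{Re}\zeta>0$, put

$$\Psi_\zeta(\theta)=1+(\zeta^2-1)\,\frac{|f(e^{i\theta})|^2/m-1}{\kappa-1}.$$

This function is even in $\theta$. Its values lie on the segment from $1$ to $\zeta^2$, which avoids $(-\infty,0]$. The positive-frequency part of its principal logarithm is

$$U_\zeta(z)=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Log}\Psi_\zeta(\theta)\,\frac{ze^{-i\theta}}{1-ze^{-i\theta}}\,d\theta .$$

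Fix $z$ with $|z|=\rho$. By evenness,

$$\varphi(\zeta):=\frac{U_\zeta(z)-U_\zeta(\bar z)}{2i}=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Log}\Psi_\zeta(\theta)\,\operatorname{Im}\frac{ze^{-i\theta}}{1-ze^{-i\theta}}\,d\theta. \tag{12}$$

The function $\varphi$ is holomorphic on the right half-plane and real on the positive axis. We have $\varphi(1)=0$. Since $\Psi_{\sqrt\kappa}=|f|^2/m$, we also have $U_{\sqrt\kappa}=\log f$, and so $\varphi(\sqrt\kappa)=\arg f(z)$.

*The imaginary part.* Up to a translation and a sign, the kernel in (12) is $\rho\sin\theta/(1-2\rho\cos\theta+\rho^2)$. Its integral is $0$ and its $L^1$ norm is $2\Lambda$. For each $\zeta$, the argument of $\Psi_\zeta$ ranges over an interval of length less than $\pi$. Subtracting the midpoint of that interval gives

$$|\operatorname{Im}\varphi(\zeta)|<\Lambda/2. \tag{13}$$

*The real part.* The function $|q(e^{i\theta})|^2\Psi_\zeta(\theta)$ is a complex polynomial of degree at most $n$ in $\cos\theta$, with no root in $[-1,1]$. Each root can be written as $(\nu+\nu^{-1})/2$ with $0<|\nu|<1$. So the function is a constant multiple of

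$$\prod_{j=1}^n(1-\nu_je^{i\theta})(1-\nu_je^{-i\theta}),\qquad|\nu_j|<1,$$

where some $\nu_j$ are zero if the degree is less than $n$. Continuous logarithms of the same function differ by a constant. Hence

$$U_\zeta(z)=\sum_{j=1}^n\operatorname{Log}(1-\nu_jz)-\log q(z).$$

The map $\nu\mapsto(1-\nu z)/(1-\nu\bar z)$ sends the closed unit disk to a closed disk, possibly a single point, that does not contain $0$. The imaginary part of $\operatorname{Log}(1-\nu z)-\operatorname{Log}(1-\nu\bar z)$ therefore stays in an interval of length less than $\pi$, which depends only on $z$. Summing over $j$, we obtain a real number $\varphi_0$, independent of $\zeta$, such that

$$|\operatorname{Re}\varphi(\zeta)-\varphi_0|<n\pi/4. \tag{14}$$

*Proof of (9).* By (14), $y=2(\varphi-\varphi_0)/n$ maps the right half-plane into the strip $|\operatorname{Re}y|<\pi/2$. For $\zeta>0$, the Schwarz–Pick lemma gives $|y'(\zeta)|/\cos y(\zeta)\le1/\zeta$. Integrate from $1$ to $\sqrt\kappa$.

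The endpoints $y(1)$ and $y(\sqrt\kappa)$ are $2|\arg f(z)|/n$ apart. Among intervals of a given length, the centered one minimizes the integral of $\sec y$. Therefore

$$2\operatorname{artanh}\sin\big(|\arg f(z)|/n\big)\le\tfrac12\log\kappa .$$

As $|\arg f(z)|/n<\pi/2$, this is (9).

*Proof of (10).* By (13) and (14), $\varphi$ takes values in an open rectangle of width $n\pi/2$ and height $\Lambda$. Choose the elliptic modulus whose complete integrals satisfy $K'/K=2\Lambda/(n\pi)$. We use two classical facts [12]:

- The function $\operatorname{sn}$ maps the rectangle $|\operatorname{Re}y|<K$, $|\operatorname{Im}y|<K'$ conformally onto $\Omega=\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$, with $\operatorname{sn}0=0$ and $\operatorname{sn}'0=1$.
- Jacobi's identity reads $2K/\pi=S(\pi K'/K)$.

Fix $\zeta>0$, and for $|t|<1$ define

$$\chi(t)=\frac12\Big[\varphi\Big(\zeta\frac{1+t}{1-t}\Big)-\varphi\Big(\zeta\frac{1-t}{1+t}\Big)\Big].$$

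This function takes values in the centered rectangle of the same size. It satisfies $\chi(0)=0$ and $\chi'(0)=2\zeta\varphi'(\zeta)$. So $\operatorname{sn}(4K\chi/(n\pi))$ maps the disk into $\Omega$ and fixes $0$.

The domain $\Omega$ is the conformal image of the disk under $2t/(1+t^2)$. The Schwarz lemma therefore bounds the derivative of this map at $0$ by $2$. Thus

$$2\zeta|\varphi'(\zeta)|\le\frac{n\pi}{2K}=R(n,\Lambda).$$

Integrating from $1$ to $\sqrt\kappa$ gives (10).

*Proof of (11).* We approximate an imaginary power using geometrically spaced poles and zeros, a standard device in filter design [13]. Let

$$s=\frac{1+iz}{1-iz},\qquad h=\frac{2\Lambda}n,\qquad\tau_j=e^{h(j-(n+1)/2)},\qquad f(z)=\prod_{j=1}^n\frac{se^{-i\beta/2}+\tau_je^{i\beta/2}}{se^{i\beta/2}+\tau_je^{-i\beta/2}} .$$

The disk corresponds to $\operatorname{Re}s>0$, and all zeros and poles have $\operatorname{Re}s<0$. The operation $f(z)\mapsto\overline{f(\bar z)}$ exchanges the factors for $\tau_j$ and $1/\tau_j=\tau_{n+1-j}$. Hence $f$ has real coefficients.

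For $s>0$, the $j$th factor has modulus one and argument

$$2\arctan\Big(\tan\frac\beta2\,\tanh\frac{\log(\tau_j/s)}2\Big).$$

At $s=1$ these arguments cancel, so $f(0)=1$ and $f\in\mathcal R_n$.

At $z=i\rho$ we have $s=e^{-\Lambda}$ and $\log(\tau_j/s)=h(j-\frac12)$. Each argument is at most $\beta$. By concavity of $\arctan$ on $[0,\infty)$, and since $1-\tanh(x/2)\le2e^{-x}$, their sum is at least

$$\beta\sum_{j=1}^n\tanh\frac{h(j-\frac12)}2\ge\beta\Big(n-\frac1{\sinh(h/2)}\Big)\ge n\beta\Big(1-\frac1\Lambda\Big).$$

On the unit circle, $s=i\omega$ with $\omega$ real, and $|i\omega+\tau e^{\pm i\beta}|^2=\omega^2+\tau^2\pm2\omega\tau\sin\beta$. Therefore

$$\big|\log|f|\big|=\sum_{j=1}^n\operatorname{artanh}\Big(\sin\beta\,\operatorname{sech}\log\frac{|\omega|}{\tau_j}\Big)\le S(h)\operatorname{artanh}(\sin\beta).$$

The inequality uses convexity of $\operatorname{artanh}$ on $[0,1)$ and (7). Since $\log\kappa\le4\max|\log|f||$, this proves (11). ∎

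### C. Analysis on LQR

**Theorem 3.** *Let $n\ge2$. Algorithm 1 succeeds at every horizon on every stable instance with $f\in\mathcal R_n$ and $\kappa\le\kappa_n$.*

*For every $\kappa'>\kappa_n$, there is $f\in\mathcal R_n$ with $\kappa<\kappa'$ to which Theorem 1(b) applies for all sufficiently large $H$.*

*Proof.* Note that $\log\kappa_n=4\operatorname{artanh}\sin(\pi/2n)$. If $\kappa\le\kappa_n$, then (9) and continuity give $\operatorname{Re}f\ge0$ on the unit circle. There $\operatorname{Re}f$ is real-analytic with mean one, so it has finitely many zeros. For $e\ne0$,

$$e^TFe=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}f(e^{i\theta})\,\Big|\sum_te_t\,e^{it\theta}\Big|^2d\theta>0,$$

and Theorem 1(a) applies.

Given $\kappa'>\kappa_n$, choose $\beta\in(\pi/2n,\pi/n)$ with $4\operatorname{artanh}\sin\beta<\log\kappa'$. As $\rho\to1$, we have $\Lambda\to\infty$ and $S(2\Lambda/n)\to1$. For $\rho$ close to one, (11) therefore gives $\kappa<\kappa'$ and $\operatorname{Re}f(i\rho)<0$. With this $f$ fixed, (5) holds at $\mu=i\rho$ for all large $H$. ∎

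Let $\kappa^*(d,H)$ be the supremum of all $\kappa'$ such that Algorithm 1 succeeds on every stable instance of dimension at most $d$ and horizon $H$ with $\kappa<\kappa'$.

**Theorem 4.** *Let $H\ge2$. If a stable instance of dimension at most $d$ satisfies*

$$\vartheta:=\tfrac14\,e^{1/\log H}\Big[R\big(d,\log(1+2H\log H)\big)+1\Big]\log\kappa<\frac\pi2, \tag{15}$$

*then Theorem 1(a) holds with $\alpha=\kappa^{-1/2}\cos\vartheta$. As $\min\{d,H\}\to\infty$,*

$$\log\kappa^*(d,H)=(1+o(1))\,\frac{2\pi}{R(d,\log H)}=(1+o(1))\,\frac{2\pi}d\sum_{j\in\mathbb Z}\operatorname{sech}\frac{2j\log H}d .$$

*The upper bound on $\kappa^*$ is witnessed by instances with all the properties in Theorem 1(b).*

*Proof.* *Success below the threshold.* Take $\rho=\exp(-1/(H\log H))$. Since $\coth x\le1+1/x$, the corresponding $\Lambda$ is at most $\log(1+2H\log H)$.

Let $\ell=\log f-\ell_0$, where $\ell_0$ is the midpoint of the range of $\log|f|$ on the closed disk. Then $|\operatorname{Re}\ell|\le\frac14\log\kappa$. With $P=\operatorname{diag}(\rho,\dots,\rho^H)$ we have $PZP^{-1}=\rho Z$. By (10),

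$$\|\ell(Z)\|=\|P^{-1}\ell(\rho Z)P\|\le\rho^{-H}\max_{|z|=\rho}|\ell(z)|\le\vartheta .$$

Fix a real vector $e\ne0$, and consider the path $\exp(t\ell(Z))e$ for $0\le t\le1$. Its direction moves on the unit sphere with speed at most $\vartheta$. The path ends at a positive multiple of $Fe$, so the angle between $e$ and $Fe$ is at most $\vartheta$.

Moreover, $\|F^{-1}\|\le1/\min|f|\le\sqrt\kappa$, because $\max|f|\ge f(0)=1$. Hence $e^TFe\ge\kappa^{-1/2}\cos\vartheta\,\|e\|^2$, which is the first assertion.

As $\min\{d,H\}\to\infty$, (8) gives $R(d,\log H)\to\infty$. Monotonicity and homogeneity of $R$ give $R(d,\log(1+2H\log H))\sim R(d,\log H)$. Thus (15) implies

$$\log\kappa^*\ge(1-o(1))\,\frac{2\pi}{R(d,\log H)} .$$

*Failure above the threshold.* Fix $\epsilon\in(0,1)$. Apply (11) with

$$n=\min\{d-3,\lceil\log^2H\rceil\},\qquad\rho=\exp\Big(-\frac{\log^3H}H\Big),\qquad\beta=\frac{(1+\epsilon)\pi}{2n}.$$

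Then $n\to\infty$, $\Lambda\sim\log H$, and eventually $n+3\le H$.

We also have $R(n,\Lambda)\sim R(d,\log H)$. When $n=d-3$, this follows from monotonicity and homogeneity. Otherwise both $n$ and $d$ are at least $\log^2H$, and (8) shows that both quantities are asymptotic to $(2/\pi)\log H$.

Since $\beta\to0$, (11) gives

$$\log\kappa\le(1+\epsilon+o(1))\,\frac{2\pi}{R(d,\log H)},\qquad\operatorname{Re}f(i\rho)\to-\sin\frac{\epsilon\pi}2 .$$

In particular, $B\le\sqrt\kappa\to1$. Also,

$$\rho^{H/(n+3)}\le\exp\Big(-\frac{\log^3H}{\log^2H+4}\Big)\to0 .$$

So (5) eventually holds with $\mu=i\rho$ and dimension $n+3\le d$, and Theorem 1(b) supplies a failing instance. Letting $\epsilon\to0$ completes the proof. ∎
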